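# Unfreezing the SAM Shell at the Edge of Stability: A $1/\sqrt2$ Threshold and Valleys with Fractal Switching Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient descent (GD) is replaced by normalized sharpness-aware minimization (SAM) at sharpness $\eta\lambda_1=2-\delta$, a frozen quadratic model predicts that the iterates settle on a two-cycle. Recent experiments suggest a second regularity: as the SAM radius $\rho$ grows, the outcome of the switch changes from flat-side escape to sharp-side exit. We ask how far either statement extends to nonlinear valleys.

Consider valleys whose Hessian stays within $\theta\delta/\eta$ of a frozen Hessian with a fixed spectral gap, and let $\delta$ be small. For $\theta<1/\sqrt2$, every orbit started from a small residual in a principal cone is nearly two-periodic: its long-run root-mean-square displacement over two steps is $O(\delta\rho)$. The constant $1/\sqrt2$ is optimal. For every larger $\theta$ we construct valleys with a single normal direction, on which GD converges from every point, where this displacement stays of order $\rho$ forever for a window of radii. In these valleys SAM can be made to iterate any smooth map into a ball, with any prescribed accuracy per iteration.

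We then construct valleys in $\mathbb R^4$ whose flat-side and sharp-side radii share a boundary of Hausdorff dimension arbitrarily close to one. The boundary lies at radii of order $\delta$, and the smoothness constants do not depend on $\delta$. It survives small perturbations of the valley, so it also occurs for polynomial losses.

## 1 Introduction

SAM takes its descent gradient at a point displaced uphill by a fixed distance $\rho$ (Foret et al., 2021). Activating it late in training retains much of its benefit (Zhou et al., 2025). Anonymous (2027) studies the moment of activation near the edge of stability. That paper shows that the switch produces a finite kick and that, in a frozen quadratic model, states in an explicit basin converge to a two-cycle, or *shell*, of radius $(2-\delta)\rho/\delta$.

The same paper reports that neural trajectories alternate in phase without tracking this shell. It also finds a structured transition in $\rho$ between trajectories that leave the edge region on its flat side and those that leave on its sharp side. Dynamics under evolving curvature are left open. This raises two questions: *how much may the curvature vary before the two-cycle picture fails, and how complicated can the sharp/flat transition be?*

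Both answers come from one mechanism. On the time scale $1/\delta$, the position along the valley descends a potential while the oscillation amplitude ascends the same potential. Weak coupling between the two admits a Lyapunov function. Stronger coupling can make the amplitude cycle, and a cycling amplitude can drive the remaining coordinates through a prescribed computation.

**Contributions.** We prove three results, each for sufficiently small $\delta$. First, a Hessian deviation of $\theta\delta/\eta$ with $\theta<1/\sqrt2$ preserves approximate two-periodicity for all time and in every dimension, given a spectral gap and a small residual in a principal cone. Second, for every $\theta>1/\sqrt2$ there are valleys in which this fails and SAM approximately iterates a prescribed map. Third, we construct valleys whose sharp/flat boundary has dimension arbitrarily close to one, and show that this property is stable under perturbation. Hence the sharp-valley assumptions cannot imply that the outcome is governed by one critical radius, or even by countably many.

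## 2 Related Work

**SAM near minima.** Bartlett et al. (2023) prove almost sure convergence to the principal two-cycle on quadratics with a simple top eigenvalue and $\eta\lambda_1<1/2$. They observe that the sign-corrected quadratic iteration is gradient descent on a potential, and we use the same sign correction. Wen et al. (2023) show that, for small $\eta$ and $\rho$ and under an eigengap, SAM follows the gradient flow of $\lambda_1$ along a manifold of minima. Long & Bartlett (2024) derive the one-step stability boundary of SAM. The closest work is Anonymous (2027), whose setting and outcome definitions we adopt. Our examples lie outside the regime of Wen et al. because their shell radius stays of order one as $\rho\to0$.

**Edge dynamics and fractal boundaries.** The coupling of oscillation amplitude to curvature underlies self-stabilization of GD (Damian et al., 2023; Berthier, 2026). Period-two orbits of GD are analyzed by Litman (2026) and MacDonald & Vidal (2026). Fractal trainability boundaries were observed by Sohl-Dickstein (2024), and Liang & Montúfar (2025) analyze chaos and fractal convergence regions in matrix factorization. Those phenomena arise from large GD steps. The orbits that generate our fractal remain forever where $\eta\lambda_{\max}<2$.

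**Descent–ascent and simulation of maps.** Descent–ascent converges on nonconvex–strongly-concave problems when the ascent is fast enough (Lin et al., 2020; Li et al., 2022), and it can cycle in general (Hsieh et al., 2021). Adding a measure of ascent suboptimality to the objective is a familiar way to build Lyapunov functions in that literature. Our two-register construction adapts an idea of Branicky (1995). Andrade et al. (2021) prove a universality result of a similar kind for learning in games.

## 3 Setup

Replacing $L$ by $\eta L$, we take $\eta=1$. At a nonstationary point, SAM updates

$$\widetilde w=w+\rho\frac{\nabla L(w)}{\|\nabla L(w)\|},\qquad w^+=w-\nabla L(\widetilde w).$$

Time $t=0$ is the switch.

**Nearly frozen valleys.** Write $w=(x,y)\in\mathbb R^p\times\mathbb R^k$ and fix $m\in(0,1]$. Let $H$ be symmetric, with leading eigenvalue $2-\delta$, unit leading eigenvector $v_1$, and all other eigenvalues in $[m,2-m]$. We assume $0<\delta\le m/2$. The class $\mathcal V(\delta,\theta)$ consists of the $C^2$ losses

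$$L(x,y)=\tfrac12y^\top Hy+\delta\,U(x,y),\qquad U(x,0)=0,\quad\nabla U(x,0)=0,\quad\|\nabla^2U\|\le\theta. \tag{1}$$

The term $U$ covers moving eigenvalues, rotating eigendirections and nonlinear remainders. The frozen model is the case $\theta=0$. From (1),

$$\|\nabla U\|\le\theta\|y\|,\qquad |U|\le\tfrac\theta2\|y\|^2. \tag{2}$$

If $\theta<1$, a GD step multiplies $\|y\|$ by at most $1-(1-\theta)\delta$ and moves $x$ by at most $\delta\|y\|$. So GD converges to a minimizer from every point.

A switching state is *admissible* if $0<\|y_0\|\le\rho$ and $y_0$ makes an angle of at most $\pi/4$ with $v_1$ or $-v_1$.

**Outcomes.** Following Anonymous (2027), put $\delta_t=2-\lambda_{\max}(\nabla^2L(w_t))$ and consider the first $t$ with $\delta_t\notin(0,1)$. The outcome is a *sharp-side exit* if $\delta_t\le0$ and a *flat-side escape* if $\delta_t\ge1$. For a fixed loss and switching state, $\mathsf S$ and $\mathsf F$ denote the sets of radii with these outcomes. The two sets are disjoint, so $\overline{\mathsf F}\cap\overline{\mathsf S}$ is their common boundary.

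## 4 Small Deviations Keep the Orbit Nearly Two-Periodic

We measure departure from a two-cycle by $\|w_{t+2}-w_t\|$. In the frozen model this quantity is of order $\rho$ for about $1/\delta$ steps after the switch and then decays.

**Theorem 1 (Approximate two-periodicity).** *Let $\theta<1/\sqrt2$. There are $C,\delta_0>0$, depending only on $\theta$ and $m$, with the following property. For every $\delta\le\delta_0$, $L\in\mathcal V(\delta,\theta)$, $\rho>0$ and admissible switching state, $\langle y_t,v_1\rangle$ changes sign at every step, and for all $N\ge1$,*

$$\frac1N\sum_{t<N}\|w_{t+2}-w_t\|^2\le C\rho^2\Big(\frac1{N\delta}+\delta^2\Big). \tag{3}$$

To see where the constant comes from, rescale so that $\rho=\delta/2$. Let $\alpha=|\langle y,v_1\rangle|$ and

$$V(x,\alpha)=\alpha-\tfrac12\alpha^2+\tfrac12\big[U(x,\alpha v_1)+U(x,-\alpha v_1)\big]. \tag{4}$$

Two SAM steps approximate one Euler step of size $2\delta$ for the descent–ascent flow

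$$\dot x=-\nabla_xV,\qquad\dot\alpha=\partial_\alpha V.$$

Write $g=\nabla V$. Along this flow,

$$\frac d{dt}\big(V+2g_\alpha^2\big)\le-\|g\|^2-2g_\alpha^2+4\theta|g_\alpha|\,\|g\|\le-(1-\sqrt2\,\theta)\|g\|^2. \tag{5}$$

Appendix A proves the discrete version, with errors controlled for all time.

## 5 Larger Deviations Let SAM Iterate a Prescribed Map

Inequality (5) stops giving descent at $\theta=1/\sqrt2$. The Hessian $\frac12\left(\begin{smallmatrix}-1&1\\1&1\end{smallmatrix}\right)$ has exactly this norm and makes the linearized flow nilpotent. Arbitrarily close to it are Hessians that turn the shell into an unstable focus. We use such a focus to build a clock.

**Theorem 2 (Persistent motion and simulation).** *Let $\theta\in(1/\sqrt2,1)$ and $\tau>0$, and let $f$ be a smooth map from $\mathbb R^n$ into its closed unit ball. There are constants $\kappa,b_0,c,C>0$ and a smooth function $U$ on $\mathbb R^{2n+1}\times\mathbb R$, vanishing for $|y|\le1/2$, such that the following holds for all sufficiently small $\delta$.*

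*The loss $L=\frac12(2-\delta)y^2+\delta U$ belongs to $\mathcal V(\delta,\theta)$. Write $x=(z,\kappa u,\kappa v)$ with $z\in\mathbb R$ and $u,v\in\mathbb R^n$. Suppose that*

$$|2\rho/\delta-1|\le b_0,\qquad x_0=(0,\kappa u_{\rm in},0),\qquad\|u_{\rm in}\|\le1,\qquad0<|y_0|\le\rho.$$

*Then:*

1. *The sign of $y_t$ alternates, and $\|w_{t+2}-w_t\|\ge c\rho$ for every $t$.*
2. *There are times $t_0<t_1<\cdots$, with $t_0$ and all gaps at most $C/\delta$, at which the values $u_j$ of $u$ satisfy*
$$\|u_0-u_{\rm in}\|\le\tau,\qquad\|u_{j+1}-f(u_j)\|\le\tau\quad(j\ge0).$$

The first conclusion is incompatible with (3) for small $\delta$, so the threshold in Theorem 1 cannot be raised. The second shows that the motion above the threshold is essentially unrestricted.

These valleys have one normal direction and constant curvature along the floor. They coincide with the frozen model near the floor, and the switching state lies in the frozen basin. The orbit has perfect phase alternation and satisfies $0<\delta_t<1$ at all times. These properties together therefore do not imply convergence to a two-cycle. Appendix B gives the construction.

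## 6 From Persistent Motion to Fractal Outcomes

We now let the transient after the switch write $\rho$ into the coordinate $u$. SAM then iterates an expanding map, and leaves by a flat or a sharp route when $u$ becomes large.

**Theorem 3 (Fractal sharp/flat boundary).** *For every $d<1$ there are a point $x_0\in\mathbb R^3$ and smooth losses*

$$L_\delta(x,y)=\tfrac12H_\delta(x)y^2+\delta R(x,y),\qquad(x,y)\in\mathbb R^3\times\mathbb R,$$

*with the following properties for all sufficiently small $\delta$.*

1. *We have $\frac14\le H_\delta\le H_\delta(x_0)=2-\delta$. The function $R$ is independent of $\delta$ and vanishes for $|y|\le1/4$. Each derivative of $H_\delta$ and of $R$ is bounded uniformly in $\delta$.*
2. *For every switching state $(x_0,y_0)$ with $0<|y_0|\le\delta/4$,*
$$\dim_{\rm H}\big(\overline{\mathsf F}\cap\overline{\mathsf S}\cap[\delta/4,\delta]\big)\ge d. \tag{6}$$
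3. *For each such $\delta$, (6) also holds for $L_\delta+y^2E$ whenever $E$ is sufficiently small in $C^2$ on a suitable compact set. In particular, it holds for a polynomial loss of the form $y^2(\frac1{16}+\Pi(x,y)^2)$.*

GD on $L_\delta$ started at $(x_0,y)$ with $0<|y|\le1/4$ keeps $x$ fixed and multiplies $y$ by $-(1-\delta)$. So (6) applies at every sufficiently late switching time of this run.

Every neighborhood of a radius in the set (6) contains radii of both outcomes. Refining a grid of radii there never resolves the transition into finitely many thresholds. Part 3 shows that this structure is generated by the dynamics and needs no fine structure in the loss. Appendix C gives the proof.

## 7 Discussion and Limitations

The threshold concerns motion on the shell's relaxation time $1/\delta$. Theorem 1 allows a slower drift, of order $\delta\rho$ per step in mean square, and does not assert exact convergence to a two-cycle. We do not know whether the $\delta^2$ term in (3) can be removed. We also leave the case $\theta=1/\sqrt2$ open.

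Theorems 2 and 3 are worst-case constructions. The losses depend on $\delta$, and the windows of radii have a relative width that is independent of $\delta$ but may be very small. Theorem 2 controls the error per iteration of $f$, which does not give closeness to one exact orbit of $f$. The exit routes in Theorem 3 necessarily violate (1) for $\theta<1$. We report no experiments and do not claim that the transition observed in neural networks is fractal.

## 8 Conclusion

Near the edge of stability, SAM descends in the valley coordinates and ascends in its oscillation amplitude. Approximate two-periodicity tolerates Hessian deviations up to the fraction $1/\sqrt2$ of the edge distance, and no larger fraction. Beyond that point, a single sharp direction can sustain prescribed dynamics and, with exit routes attached, a fractal sharp/flat boundary. A theory of a single critical radius therefore needs assumptions beyond smoothness, an eigengap and a small SAM radius.

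## A Approximate Two-Periodicity

This appendix proves Theorem 1. Constants depend only on $\theta$ and $m$. The rescaling $L\mapsto\ell^{-2}L(\ell\,\cdot)$, $\rho\mapsto\rho/\ell$ preserves the class (1), admissibility and (3), so we assume $\rho=\delta/2$. Write

$$y=\sigma\alpha v_1+\zeta,\qquad\sigma=\pm1,\quad\alpha>0,\quad\zeta\perp v_1,\qquad r=\|\zeta\|/\alpha.$$

**Lemma 1 (Confinement and alignment).** *There is $q=q(m)<1$ such that, for small $\delta$, the sign $\sigma_t$ alternates and*

$$r_t\le q^t+C\delta,\qquad\|y_t\|\le6,\qquad\|\zeta_t\|\le C\delta.$$

*Proof.* The gradient is nonzero when $y\ne0$. Put $s=\rho/\|\nabla L(w)\|$. By (2),

$$y^+=(I-H-sH^2)y+e,\qquad\|e\|\le\delta(1+5s)\|y\|.$$

The principal multiplier is $-A$, where $A=1-\delta+s(2-\delta)^2$. Every other multiplier has modulus at most $1-m+s(2-m)^2\le qA$, where

$$q=\max\Big\{\frac{1-m}{1-m/2},\ \frac{(2-m)^2}{(2-m/2)^2}\Big\}.$$

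If $r\le1$, then $\|e\|\le C\delta A\alpha$. Hence the principal component changes sign and remains nonzero, and $r^+\le qr+C\delta\le1$. Induction gives the first bound.

Since $\|\widetilde y-y\|\le\rho$, we also have

$$\|y^+\|\le\big(1-(1-\theta)\delta\big)\|y\|+3\rho,$$

so $\|y_t\|\le3/(2-2\theta)\le6$. Finally, $\|\zeta^+\|\le(1-m)\|\zeta\|+C\delta$ and $\|\zeta_0\|\le\delta$, which gives the third bound. □

*Proof of Theorem 1.* Put $\varepsilon_t=\delta(q^t+\delta)$. By Lemma 1, the normalized gradient is $(0,\sigma v_1)+O(q^t+\delta)$, and $\widetilde w=(x,\sigma\alpha v_1)+O(\delta)$. With derivatives of $U$ evaluated at $(x,\sigma\alpha v_1)$, it follows that

$$\begin{aligned}
x^+&=x-\delta\nabla_xU+O(\varepsilon_t),\\
\alpha^+&=\alpha+\delta\big(1-\alpha+\sigma\langle\nabla_yU,v_1\rangle\big)+O(\varepsilon_t),\\
\zeta^+&=(I-H)\zeta-\delta(I-v_1v_1^\top)\nabla_yU+O(\varepsilon_t).
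\end{aligned} \tag{7}$$

Let $X=(x,\alpha)$ and $g=\nabla V(X_t)$, with $V$ as in (4). One step changes $X$ by $O(\delta)$ and reverses $\sigma$. Therefore

$$\Delta_t:=X_{t+2}-X_t=2\delta(-g_x,g_\alpha)+O(\varepsilon_t). \tag{8}$$

The bracketed term of (4), including its factor $\frac12$, has a $\theta$-Lipschitz gradient. Thus

$$V(X_{t+2})-V(X_t)\le\langle g,\Delta_t\rangle+\|\Delta_t\|^2,\qquad
\big|\partial_\alpha V(X_{t+2})-g_\alpha+(\Delta_t)_\alpha\big|\le\theta\|\Delta_t\|.$$

Set $\mathcal E=V+2(\partial_\alpha V)^2$. Substituting (8) gives

$$\mathcal E(X_{t+2})-\mathcal E(X_t)\le-2\delta\big(\|g\|^2+2g_\alpha^2-4\theta|g_\alpha|\|g\|\big)+C\big(\varepsilon_t\|g\|+\delta^2\|g\|^2+\varepsilon_t^2\big).$$

Now $4|g_\alpha|\|g\|\le\sqrt2(\|g\|^2+2g_\alpha^2)$. Applying Young's inequality to $\varepsilon_t\|g\|$, we obtain for small $\delta$

$$\mathcal E(X_{t+2})-\mathcal E(X_t)\le-(1-\sqrt2\,\theta)\,\delta\|g\|^2+C\varepsilon_t^2/\delta.$$

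By (2) and Lemma 1, $|\mathcal E|\le C$ along the orbit. Also $\sum_{t<N}\varepsilon_t^2\le C(\delta^2+N\delta^4)$. Summing the last inequality and using (8) yields

$$\sum_{t<N}\|\Delta_t\|^2\le C(\delta+N\delta^4).$$

It remains to bound $d_t=\|\zeta_{t+2}-\zeta_t\|$. Since $\|\Delta_t\|\le C\delta$, the third line of (7) gives $d_{t+1}\le(1-m)d_t+C\varepsilon_t$, with $d_0\le C\delta$. Hence $\sum_{t<N}d_t^2\le C(\delta^2+N\delta^4)$. As $\|w_{t+2}-w_t\|^2=\|\Delta_t\|^2+d_t^2$ and $\rho=\delta/2$, this proves (3). □

## B Persistent Motion and Simulation

From now on $k=1$. We write

$$\alpha=|y|,\qquad a=\alpha-1,\qquad X=(x,\alpha),\qquad\rho=(1+b)\delta/2,\quad|b|\le\tfrac12.$$

Fix a smooth step $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$.

### B.1 The Limiting Flow

**Lemma 2 (SAM as an Euler scheme).** *Let $L=\frac12(2-\delta)y^2+\delta U+y^2E$. Assume that $U/y^2$ is smooth and even in $y$, and that $\|E\|_{C^2}\le\delta^2$ near a given bounded set. For small $\delta$, a SAM step from a point of this set with $y\ne0$ reverses the sign of $y$, and*

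$$X^+=X+\delta\,\mathcal F_b(X)+O(\delta^2),\qquad\mathcal F_b=\big(-\nabla_xU,\ b-a+\partial_\alpha U\big). \tag{9}$$

*For each sign of $y$, the error is $O(\delta^2)$ in $C^1$ as a function of $(X,b)$.*

*Proof.* Let $e_y$ be the unit normal vector and $\sigma=\operatorname{sgn}y$. We have $\nabla L=y(2e_y+\delta\Theta)$ with $\Theta$ bounded in $C^1$. Hence $\widetilde w=w+\sigma\rho e_y+O(\delta^2)$ in $C^1$. Substitution into the outer step gives (9), with $-\sigma y^+$ in place of $\alpha^+$. This quantity is at least $(1-C\delta)\alpha+\delta/2-C\delta^2>0$, so it equals $\alpha^+$. □

### B.2 Four Gradient Flows Evaluate a Map

**Lemma 3 (Registers).** *Let $\tau\le1/10$ and $M\ge1$. Let $f$ be smooth, with $\|f\|\le3$ and $\|Df\|\le3M$ on $\|u\|\le4$. Put $\mu=\tau/(10M)$ and*

$$\mathcal K=\{(u,v):\|u\|\le2,\ \|v\|\le\mu\tau/4\}.$$

*With $\sinh\gamma=1$ and $K$ sufficiently large, define*

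$$W_1=-\mu\langle v,f(u)\rangle,\quad W_2=\tfrac K2\|u\|^2+\tfrac{\log\mu}2\|v\|^2,\quad W_3=-\gamma\langle u,v\rangle,\quad W_4=\tfrac K2\|v\|^2.$$

*Starting at $(u,v)\in\mathcal K$, follow the descending gradient flows of $W_1,\dots,W_4$ for unit time each. The path stays in $\{\|u\|<4,\|v\|<5\}$, and its endpoint $(u',v')$ satisfies*

$$\|u'-f(u)\|\le\tau/2,\qquad\|v'\|\le\mu\tau/8.$$

*Proof.* The first flow is $\dot u=\mu Df^\top v$, $\dot v=\mu f(u)$. Along it $\|v\|\le4\mu$, so $u$ moves by at most $12M\mu^2$. At its end, $v/\mu$ differs from the initial value of $f(u)$ by at most $\tau/4+36M^2\mu^2<0.3\tau$.

The remaining three flows act, in order, by

$$(u,v)\mapsto(e^{-K}u,\ v/\mu),\qquad(u,v)\mapsto(\sqrt2u+v,\ u+\sqrt2v),\qquad(u,v)\mapsto(u,\ e^{-K}v).$$

Taking $K$ large gives all the claims. □

We cut off each $W_j$ smoothly, leaving it unchanged on $\{\|u\|\le4,\|v\|\le5\}$ and making it vanish outside $\{\|u\|<5,\|v\|<6\}$.

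### B.3 A Clock Just Above the Threshold

Let $\xi=(z,a)$. For $\omega>0$, put

$$\bar P=\tfrac12+\omega,\qquad\nu=\sqrt{\tfrac14+\omega^2},\qquad B=\begin{pmatrix}1/2&-\nu\\\nu&-1/2\end{pmatrix}.$$

Since $B^2=-\omega^2I$, there is a real-linear isomorphism $Z:\mathbb R^2\to\mathbb C$ with $Z(B\xi)=i\omega Z(\xi)$. Define the norm $|\xi|_*=|Z(\xi)|$ and the phase $\varphi=\arg Z(\xi)$.

**Lemma 4 (Clock).** *Fix $\omega$. For small $\epsilon>0$ there are a smooth function $U_0(\xi)$ and an annulus $\mathcal A=\{r_1\le|\xi|_*\le r_2\}$, $r_1>0$, with the following properties. Both $\mathcal A$ and the support of $U_0$ lie in $\{\|\xi\|<1/8\}$, and:*

1. *$\|\nabla^2U_0\|\le\sqrt{\bar P^2+\nu^2}+O(\epsilon)$.*
2. *The field $(-\partial_zU_0,\,-a+\partial_aU_0)$ points strictly into $\mathcal A$ on its boundary. Its trajectory from $(0,-1)$ reaches $\mathcal A$ in finite time.*
3. *Near $\mathcal A$ we have $\dot\varphi=\omega+O(\epsilon)$, and the symmetric part of the Jacobian with respect to $|\cdot|_*$ is at most $\omega+O(\epsilon)$.*

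*Proof.* Let $s=-\epsilon\log\|\xi\|$ and $s_*=-\epsilon\log|\xi|_*$, so that $s_*=s+O(\epsilon)$. Define

$$P=-\bar P\chi(s-1)+2\bar P\chi(s_*-5),\qquad N=\nu\chi(s-3),\qquad U_0=\tfrac P2(a^2-z^2)+Nza,$$

and let $\mathcal A=\{5\le s_*\le6\}$. The function $U_0$ is quadratic near the origin and vanishes for $\|\xi\|\ge e^{-1/\epsilon}$.

We have $|P|\le\bar P$ and $0\le N\le\nu$. For $j=1,2$, the $j$th derivatives of $P$ and $N$ are $O(\epsilon\|\xi\|^{-j})$. Hence

$$\nabla^2U_0=\begin{pmatrix}-P&N\\N&P\end{pmatrix}+O(\epsilon),\qquad
\dot\xi=\begin{pmatrix}P&-N\\N&P-1\end{pmatrix}\xi+O(\epsilon\|\xi\|).$$

The first identity proves part 1. We follow the trajectory from $(0,-1)$ through three regions.

For $s\le3$, the function $U_0$ is even in $z$ and $P\le0$. The trajectory stays on $z=0$, where $|a|$ decays exponentially, and it reaches $s=3$.

For $2\le s\le9/2$, we have $P=-\bar P$, so

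$$\tfrac12\tfrac d{dt}\|\xi\|^2=-\bar P\|\xi\|^2-a^2+O(\epsilon\|\xi\|^2)\le-\tfrac14\|\xi\|^2.$$

The trajectory therefore reaches $s=9/2$.

For $s\ge4$, we have $N=\nu$, and the matrix of the field is $(P-\frac12)I+B$. Thus

$$\tfrac d{dt}\log|\xi|_*=P-\tfrac12+O(\epsilon),\qquad\dot\varphi=\omega+O(\epsilon).$$

The radial rate is below $-1/2$ for $s_*\le5$ and equals $\omega+O(\epsilon)>0$ at $s_*=6$. This proves part 2. In the same region the Jacobian is $(P-\frac12)I+B+O(\epsilon)$. Since $B$ is skew for $|\cdot|_*$ and $P-\frac12\le\omega$, part 3 follows. □

### B.4 Coupling the Clock to the Registers

*Proof of Theorem 2.* We may assume $\tau\le1/10$. Take $W_1,\dots,W_4$ from Lemma 3. For $j=1,\dots,5$, let $h_j\ge0$ be a smooth function on $\mathbb R/2\pi\mathbb Z$, supported in $(j,j+1)$, with integral one. The fifth is used only in Appendix C. Choose $\omega$ so small that

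$$\sqrt{\bar P^2+\nu^2}<\theta,\qquad\omega\max_j\|h_j\|_\infty\|\nabla^2W_j\|_\infty\le\tfrac12. \tag{10}$$

The first inequality is attainable because $\theta>1/\sqrt2$. We then choose $\epsilon$, $b_0\le1/20$, $\kappa$ and $\delta$ small, in this order. The symbol $o(1)$ denotes a uniform error that these choices make as small as desired.

**The loss.** Multiply $Z$ by a unit complex number so that the trajectory of Lemma 4 enters $\mathcal A$ at phase $0$. Let $\psi(\xi)\in[0,1]$ be a smooth cutoff equal to $1$ on $\mathcal A$ and supported in a slightly larger annulus inside $\{\|\xi\|<1/8\}$. Make the extra collar so thin that, before entry, the trajectory meets it only at phases $|\varphi|<1/4$. All $h_j$ vanish at those phases. Define

$$U=U_0(\xi)+\kappa^2\omega\,\psi(\xi)\sum_jh_j(\varphi)W_j(u,v). \tag{11}$$

This function is smooth, even in $y$, and zero for $|y|\le1/2$.

Consider its Hessian in the coordinates $(\xi,\kappa u,\kappa v)$. The clock block is $\nabla^2U_0+O(\kappa^2)$, the register block has norm at most $1/2$, and the mixed block is $O(\kappa)$. By (10) and Lemma 4, $\|\nabla^2U\|\le\theta$.

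**Entry and confinement.** The field $\mathcal F_b$ moves $\xi$ by the clock field plus $O(|b|+\kappa^2)$. It moves the registers by

$$(\dot u,\dot v)=-\omega\,\psi(\xi)\sum_jh_j(\varphi)\nabla W_j(u,v).$$

By Lemma 2 and Grönwall's inequality, the iterates follow this flow with error $O(\delta)$ on bounded intervals of the rescaled time $\delta t$. They therefore enter $\mathcal A$ within $C/\delta$ steps, at phase $o(1)$, with registers $(u_{\rm in},0)+o(1)$.

On the boundary of $\mathcal A$ the field points strictly inward, uniformly in the registers. Steps have size $O(\delta)$ and error $O(\delta^2)$, so the iterates never leave $\mathcal A$. Each later step advances the phase by $\delta\omega(1+o(1))$.

The field is bounded away from zero along the entry path and on $\mathcal A$. Since the sign of $y$ alternates,

$$\|w_{t+2}-w_t\|=\|X_{t+2}-X_t\|=2\delta\|\mathcal F_b(X_t)\|+O(\delta^2)\ge c\rho.$$

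This proves the first conclusion.

**One turn of the clock.** Interpolate $X_t$ linearly between integer times. Let $t_j$ be the time after entry at which the lifted phase equals $\frac12+2\pi j$. The gaps are at most $C/\delta$. With phase as the time variable, the register flow on $\mathcal A$ is

$$\frac{d(u,v)}{d\varphi}=-(1+o(1))\sum_jh_j(\varphi)\nabla W_j(u,v).$$

A turn occupies a bounded interval of rescaled time. By Grönwall's inequality, the registers therefore follow the four flows of Lemma 3 up to $o(1)$, uniformly over starting values in $\mathcal K$. If $(u_j,v_j)\in\mathcal K$ at time $t_j$, then

$$\|u_{j+1}-f(u_j)\|\le\tau/2+o(1),\qquad\|v_{j+1}\|\le\mu\tau/8+o(1).$$

Since $\|f\|\le1$, the new state is again in $\mathcal K$, and induction applies. Rounding the times $t_j$ up to integers changes the registers by $O(\delta)$. This proves the second conclusion. □

## C The Fractal Sharp/Flat Boundary

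### C.1 Construction

Apply Appendix B with

$$n=1,\qquad\theta=\tfrac34,\qquad\tau=\tfrac1{10},\qquad f(u)=3\sin(Mu),$$

where $M$ is a large multiple of $4$. Lemma 3 applies with $\mu=1/(100M)$. We make three additions.

**A fifth stage.** Let $W_5(u)$ be smooth, even and nonincreasing in $|u|$. Let it equal $-\frac12(\log3)u^2$ for $|u|\le10$ and be constant for $|u|\ge11$. Include it in (10) and (11). Its unit-time flow triples the output $u'$ of Lemma 3.

**Loading the radius.** After fixing $b_0$ and before fixing $\kappa$, take a smooth $\beta\ge0$ supported in $(1/4,1/2)$ with $\int\beta(\alpha)(1-\alpha)^{-1}d\alpha=1$. The function

$$u_{\rm in}(b)=D\Big(1-\int\frac{\beta(\alpha)}{1+b-\alpha}\,d\alpha\Big)$$

is strictly increasing and vanishes at $0$. For large $D$, it maps an interval $J\subset[-b_0,b_0]$ onto $[-3/2,3/2]$.

Choose a smooth nondecreasing $W_0$ such that $W_0'$ has compact support, $W_0'=1$ on $[-3,D+1]$, and $D\|\beta\|_\infty|W_0''|\le1/2$. Put

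$$U_1=U+\kappa^2D\,\beta(\alpha)W_0(u),\qquad x_0=(0,\kappa D,0).$$

The two summands have disjoint supports, so $\|\nabla^2U_1\|\le3/4$ for small $\kappa$. While the amplitude crosses $(1/4,1/2)$, the limiting flow has $\dot\alpha=1+b-\alpha+O(\kappa^2)$ and $\dot u=-D\beta(\alpha)$. For $b\in J$ it therefore leaves that region with $u=u_{\rm in}(b)+o(1)$.

**Exit routes.** Write $x_2=\kappa u$. Let $\Psi\le0$ be smooth and supported in $(1/2,3/2)$, with $\Psi(\alpha)=e^{20a}-e^7$ for $|a|\le1/3$. Put

$$T(x_2)=\chi(x_2-5\kappa),\qquad\Omega(x_2)=\delta\,\chi\Big(\frac{-x_2-5\kappa}\ell\Big)+\frac32\,\chi\Big(\frac{-x_2-1}\ell\Big),$$

where the absolute constant $\ell\ge2$ is large enough that $|\Omega'|,|\Omega''|\le10^{-3}$. Define

$$L_\delta=\tfrac12\big(2-\delta-\Omega(x_2)\big)y^2+\delta\big(U_1+T(x_2)\Psi(\alpha)\big). \tag{12}$$

Part 1 of Theorem 3 is immediate from (12).

### C.2 Dynamics Before Exit

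**Lemma 5 (Returns and expansion).** *Run SAM on $L_\delta+y^2E$ from $(x_0,y_0)$, where $0<|y_0|\le\delta/4$, $b\in J$, and $\|E\|_{C^2}\le\delta^2$ on a large compact set. Define $t_j$ and $u_j$ by interpolation, as in Appendix B.4. Then $u_0=u_{\rm in}(b)+o(1)$. If $|u_0|,\dots,|u_j|\le1$, no outcome occurs through time $t_{j+1}+1$, and*

$$|u_{j+1}-9\sin(Mu_j)|\le\tfrac12. \tag{13}$$

*On any interval of parameters where $|u_i|\le1$ for all $i<j$, the function $b\mapsto u_j$ is $C\Lambda^j$-Lipschitz. Here $\Lambda=C_0M$ with $C_0$ absolute, and $C$ is independent of $j$.*

*Proof.* On $|u|\le D+12$, the second term of $\Omega$ vanishes. Because $\chi$ is flat at $0$, the other exit terms equal $\delta$ times a function whose derivatives of each order are $O(\kappa^3)$ there, for bounded $y$. They change the limiting field by $o(1)$, including in the coordinates $(\xi,u,v)$.

The entry and one-turn arguments of Appendix B.4 therefore apply. They give the value of $u_0$, the estimate (13), and $|v_{j+1}|\le\mu\tau/4$. Along these portions of the orbit the Hessian is within $(\frac34+o(1))\delta$ of the frozen Hessian, so $1<\lambda_{\max}<2$.

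For the Lipschitz bound, use the norm $(|\xi|_*^2+\kappa^2u^2+\kappa^2v^2)^{1/2}$. In this norm the Jacobian of $\mathcal F_b$ is block diagonal up to $O(\kappa)$. During the five stages, $-\nabla^2W_i$ is bounded above along the orbit by

$$(\ell_1,\dots,\ell_5)=\big(1,\ \log(100M),\ 1,\ 0,\ \log3\big).$$

For the first stage this follows from $|v|\le5\mu$, which gives $\mu|f'|\le0.03$ and $\mu|vf''|\le0.0015$. Together with Lemma 4, the symmetric part of the Jacobian is at most $\omega\Gamma(\varphi)$, where $\Gamma=3+\sum_i\ell_ih_i$.

By Lemma 2, one step has derivative of norm at most $1+\delta\omega\Gamma(\varphi)+O(\delta^2)$. It advances the phase by $\delta\omega(1+o(1))$. A Riemann sum bounds the product over a turn, or over any part of a turn, by

$$\exp\Big((1+o(1))\int_0^{2\pi}\Gamma\Big)\le C_0M.$$

The constant $C_0$ is absolute because the error $o(1)$ is made small after $M$ is fixed.

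The entry path and each turn contain a bounded number of steps, and each step has a bounded partial derivative in $b$. Hence $\|\partial_bX_t\|\le C\Lambda^j$ for $t\le t_j+1$. The interpolated orbit is Lipschitz in $t$, and its phase increases at a rate bounded below. So $t_j$, and then $u_j$, is locally $C\Lambda^j$-Lipschitz in $b$. This gives the bound on intervals. □

### C.3 Both Exit Routes Are Completed

**Lemma 6 (Exits).** *Let $|b|\le b_0$, and start SAM on $L_\delta$ at a state with $|a|\le1/8$ and $6\le|u|\le10$.*

1. *If $u<0$, some iterate has $\lambda_{\max}<1$, and all earlier iterates have $\lambda_{\max}<2$.*
2. *If $u>0$, some iterate has $\lambda_{\max}>2$, and all earlier iterates have $\lambda_{\max}>1$.*

*Proof.* We take $\delta<\kappa/2$. An iterate with $|x_2|\ge6\kappa$ then has its inner point in $|x_2|\ge5.5\kappa$, where $W_1,\dots,W_4$ vanish.

**Flat route.** For $x_2\le-5\kappa$, the monotonicity of $W_0$, $W_5$ and $\Omega$ gives

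$$\partial_{x_2}L_\delta\ge\tfrac12|\Omega'|y^2.$$

Thus $x_2^+\le x_2\le\widetilde x_2$. Write $\partial_yL_\delta=\lambda(w)y$. By (2), $|\lambda-(2-\delta-\Omega)|\le3\delta/4$, so $\lambda\in[1/4,2-\delta/4]$. Therefore

$$|y^+|\le|1-\lambda(\widetilde w)|\,|y|+2\rho, \tag{14}$$

and $|y_t|\le8$ throughout.

Subtract the $(x_2,y)$ Hessian of the first term of (12) from $(2-\delta)I$. The result is

$$\begin{pmatrix}2-\delta+\Omega''y^2/2&\Omega'y\\\Omega'y&\Omega\end{pmatrix}.$$

Its upper left entry is at least $1$. Since $\Omega\ge0$ on $\mathbb R$, Taylor's theorem gives $\Omega'^2\le2\|\Omega''\|_\infty\Omega$, and so $(\Omega'y)^2\le\Omega$. The matrix is positive semidefinite. Adding the Hessian of $\delta U_1$ shows that $\lambda_{\max}\le2-\delta/4$ along the route.

Next, $\|\nabla_xL_\delta\|\le|y|/4\le|\partial_yL_\delta|$. When $y\ne0$, the inner coordinate $\widetilde y$ therefore has the sign of $y$, and $|\widetilde y|\ge|y|+\rho/2$. Also $\Omega'<0$ on $(-1-\ell,-5\kappa)$. So $x_2$ decreases by at least a fixed positive amount per step until either $\Omega\ge1.4$ or an iterate lands on $y=0$. In the first case, the Hessian entries above give $\lambda_{\max}<1$.

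In the second case, the landing step has $\lambda(\widetilde w)=y/\widetilde y<1$, which forces $\Omega(x_2)>3/4$. The value of $\Omega$ starts below $\delta$ and changes by at most $10^{-4}$ per step. At least $2000$ steps have therefore been taken with $\Omega\ge1/4$, where the factor in (14) is at most $4/5$. Hence $|y|\le1/8$, and $U_1$ vanishes near $\widetilde w$. At the landing point,

$$\lambda_{\max}=2-\delta-\Omega(x_2^+)\le2-\delta-\Omega(\widetilde x_2)=\lambda(\widetilde w)<1.$$

**Sharp route.** For $x_2\ge5\kappa$ and $|a|\le1/3$,

$$\partial_{x_2}L_\delta\le\delta T'\Psi\le0,\qquad\partial_y^2L_\delta\ge2-\tfrac74\delta+\delta T\Psi''>1.$$

Consider an iterate with $|a|\le1/4$ and $\lambda_{\max}\le2$. It satisfies $T\Psi''\le7/4$, and so $0\le T\Psi'=T\Psi''/20<1/10$. If $1/5\le|a|\le1/4$, then $U_1$ vanishes nearby and Lemma 2 gives

$$a^+-a=\delta(b-a+T\Psi')+O(\delta^2).$$

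The error is uniform in $x$, since the functions involved have bounded derivatives. As $|b|\le1/20$, this increment points toward $a=0$. Steps have size $O(\delta)$, so $|a|\le1/4$ persists up to and including the first iterate with $\lambda_{\max}>2$.

Until then, $x_2$ increases by at least a fixed positive amount per step while $T\le0.9$. Once $T\ge0.9$, we have $T\Psi''\ge360e^{-5}>7/4$, and hence $\lambda_{\max}>2$. □

### C.4 Dimension of the Boundary

We use the mass distribution principle (Falconer, 2003, Chapter 4). Suppose a Borel probability measure $\pi$ is carried by a set $A$, and $\pi(I)\le C(\operatorname{diam}I)^s$ for all sufficiently small intervals $I$. Then $\dim_{\rm H}A\ge s$.

*Proof of Theorem 3.* The conclusions of Lemma 6 are strict inequalities on finite orbit segments. Each is open in the starting state, in $b$, and in the $C^2$ topology on the loss. The set

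$$\{\xi\in\mathcal A,\ 6\le|u|\le10,\ |v|\le1\}\times J$$

is compact, with both signs of $y$ included. By a finite cover, Lemma 6 holds on this set for $L_\delta+y^2E$ whenever $E$ is small enough in $C^2$ on a suitable compact set. Fix such an $E$ that also meets the hypothesis of Lemma 5. The choice $E=0$ is allowed.

Call a closed interval $I\subset J$ a *level-$j$ interval* if $|u_i|\le1$ on $I$ for all $i\le j$ and $u_j(I)=[-1,1]$. A level-$0$ interval exists because $u_0$ is continuous and close to $u_{\rm in}$.

For large $M$, the interval $[-1,1]$ contains $Q=M/4$ subintervals on which $\sin(Mu)$ rises from $-1$ to $1$. They lie at mutual distance at least $\pi/M$. Let $I$ be a level-$j$ interval. For each of the $Q$ subintervals, continuity gives a closed interval $I'\subset I$ that $u_j$ maps onto it.

By (13), $u_{j+1}$ takes on $I'$ both a value at most $-8.5$ and a value at least $8.5$. By Lemmas 5 and 6, the first gives a flat-side escape and the second gives a sharp-side exit. By continuity, $I'$ also contains a level-$(j+1)$ interval.

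We obtain a $Q$-ary tree of nested intervals, each containing parameters of both outcomes. The Lipschitz bound of Lemma 5 shows that the children of a level-$j$ interval are separated by at least $c\Lambda^{-j}$.

The intersections along infinite branches are pairwise disjoint nonempty closed intervals, so all but countably many are single points. Each such point is a limit of parameters of both outcomes.

Let $\pi$ be the law of the left endpoint of the intersection along a uniformly random branch. Countably many branches have total probability zero, so $\pi$ is carried by the common boundary. An interval of length less than $c\Lambda^{-j}$ meets at most one level-$(j+1)$ interval of the tree, and so has $\pi$-measure at most $Q^{-j-1}$. The mass distribution principle gives dimension at least

$$\frac{\log Q}{\log\Lambda}=\frac{\log(M/4)}{\log(C_0M)},$$

which exceeds $d$ for large $M$. The affine map $b\mapsto\rho$ sends $J$ into $[\delta/4,\delta]$ and preserves dimension. This proves (6) and its persistence under perturbation.

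Finally, $L_\delta/y^2$ is smooth and at least $1/8$ for small $\delta$. Approximate $(L_\delta/y^2-\frac1{16})^{1/2}$ by a polynomial $\Pi$, in $C^2$ on the compact set above. Then $y^2(\frac1{16}+\Pi^2)=L_\delta+y^2E$, with $E$ as small as required. □
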